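\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtcolorbox{mybox}{colframe=gray!25,colback=gray!4}

\title{On the Power and the Limits of Noise Correlation\\ for Exploring Curved Valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where the gradient carries no information, an optimizer explores through the noise injected into it. We ask how much can be gained by correlating this noise in time. Our setting is a curved one-dimensional valley of minimizers in high dimension, in the limit where each perturbation is injected slowly enough for gradient descent to stay on the valley floor. On an explicit valley of length $2n$, every isotropic Gaussian moving average of fixed order needs $\Omega(n^2)$ perturbations to reach an end. This includes the noise of PGD and of Anti-PGD with any amplitude schedule. We show that long memory breaks this diffusive barrier. One Gaussian sequence, fixed in advance, needs only $O(n^{2-c})$ perturbations on every valley of bounded curvature whose distant parts span nearly orthogonal subspaces. The constant $c>0$ is absolute, but we do not compute it. Conversely, every noise fixed in advance needs $\Omega(n^{1.02})$ perturbations on some such valley. The optimal worst-case exploration rate is therefore strictly between diffusive and ballistic. The construction replays and undoes earlier noise at all time scales, and its gain comes from an inequality for coalescing Brownian motions.
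\end{abstract}

\section{Introduction}

Noise injection is a standard way to keep gradient descent moving when the gradient does not point anywhere useful. Perturbed gradient descent (PGD) uses independent Gaussian perturbations~\cite{jin}, and Anti-PGD uses differences of independent perturbations~\cite{orvieto}. Lucchi, Proske, Orvieto, Bach and Kersting~\cite{lucchi} asked which temporal correlation explores best, and whether noise with long memory can outperform both methods. They introduced fPGD, which is driven by fractional Brownian motion, and measured exploration by the expected supremum of the trajectory. Their bounds concern quadratic losses on a bounded time interval. Their evidence that long memory can beat both PGD and Anti-PGD is numerical.

For long-range exploration, the difficulty lies in the curvature of the region to be explored. Along a straight valley the answer is trivial: repeat one perturbation forever, and the distance travelled grows linearly. In a valley that keeps turning, the same strategy stalls at the first point where the valley is orthogonal to the perturbation. Fresh perturbations restart the motion, but only as a random walk. A method with momentum remembers where it came from. Injected noise is drawn without looking at the iterates, so it knows neither the current position nor which way is forward. It is natural to expect that it cannot beat a random walk in such a valley.

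\paragraph{Contribution.} We show that this expectation is false. We work with the limiting dynamics on the floor of a flat valley of length $2n$, obtained by injecting each perturbation slowly (Proposition~\ref{prop:gd}). We count the perturbations needed to go from the middle to an end.
\begin{enumerate}
\item We construct a Gaussian noise with unit variance per coordinate that needs $O(n^{2-c})$ perturbations in expectation (Theorem~\ref{th:upper}). The same noise works for all $n$ and for all valleys with a given curvature bound whose distant parts are nearly orthogonal. No homogeneity or randomness of the valley is assumed.
\item On an explicit valley of this class, every isotropic Gaussian moving average of fixed order needs $\Omega(n^2)$ perturbations, however its coefficients vary in time (Theorem~\ref{th:memory}). Long memory is thus polynomially better than both PGD and Anti-PGD in this model.
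\item Every noise fixed in advance, Gaussian or not and of any amplitude, needs $\Omega(n^{1.02})$ perturbations on some valley of the class (Theorem~\ref{th:lower}).
\end{enumerate}
The noise that we construct is not stationary, and in particular it is not fractional.

\section{Related work}

\paragraph{Correlated noise injection.} Besides~\cite{lucchi,orvieto}, correlated perturbations have been analyzed in private learning~\cite{koloskova,choquette}, where they provably reduce the error caused by the noise. Long-range dependent noise in stochastic approximation is studied in~\cite{chandak}. These results concern convergence in spite of the noise. The exploration of flat space by fractional Brownian motion is studied in~\cite{regnier}. The reduction of noisy gradient methods to a dynamics on a manifold of minimizers goes back to Katzenberger~\cite{katzenberger}; see~\cite{li,shalova}. We know of no earlier result in which temporal correlation beats diffusion uniformly over a class of curved valleys.

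\paragraph{Exploration without feedback.} Lifted Markov chains cross a path in linear time by storing a direction~\cite{dhn}, which injected noise cannot do. A closer relative of our problem is the study of universal traversal sequences~\cite{aleliunas}. Tompa~\cite{tompa} proved superlinear lower bounds for these on cycles by a recursion over scales, and Theorem~\ref{th:lower} is a probabilistic analogue. Our dynamics is also a motion in a dynamic random environment. For such motions, central limit theorems are known under assumptions of fast mixing in time, see for example~\cite{dkl}.

\paragraph{Monotone flows.} Coalescing Brownian motions and their inverse maps were developed in~\cite{arratia,tothwerner,finr}. Norris and Turner~\cite{norristurner} obtained them as limits of compositions of monotone maps, and our identification of the two-point limit uses the same martingale idea. Deroin, Kleptsyn, Navas and Parwani~\cite{dknp} showed that a symmetric random walk on homeomorphisms of the line becomes a martingale after a change of coordinate. Lemma~\ref{lem:chart} adapts their argument, including their conserved area functional. The new ingredients are the inequality of Lemma~\ref{lem:gain} and the renormalization that repeats its gain at every scale.

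\section{Background}

\paragraph{Noise injection.} A \emph{noise} is a random sequence $\xi_1,\xi_2,\dots$ in $\R^d$, drawn without reference to the iterates. Let $(Z_i)$ be independent $\mathcal N(0,I_d)$ vectors. PGD uses $\xi_k=\sigma Z_k$, Anti-PGD uses $\xi_k=\sigma(Z_k-Z_{k-1})$, and fPGD uses the increments of a fractional Brownian motion. We say that a noise has \emph{memory $M$} if
\begin{equation}\label{eq:ma}
\xi_k=\sum_{i=0}^M a_{k,i}Z_{k-i}
\end{equation}
for some deterministic real coefficients $a_{k,i}$, with no restriction on their size.

\paragraph{Valleys.} We consider curves that turn at a bounded rate and keep turning into new directions.

\begin{definition}
Let $\kappa,\ell\ge1$ and $\rho\in[0,1)$. A \textbf{$(\kappa,\ell,\rho)$-valley} is a unit-speed curve $\gamma:[-n,n]\to\R^d$ whose tangent $T=\gamma'$ is $\kappa$-Lipschitz and satisfies, for every $s$,
\begin{equation}\label{eq:angle}
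|\langle u,v\rangle|\le\rho\|u\|\|v\|\quad\text{for all }u\in\spn\{T(r):r\le s\},\ v\in\spn\{T(r):r\ge s+\ell\}.
\end{equation}
\end{definition}

\begin{example}[Reference valley]
Let $(e_j)$ be orthonormal, and let $b(x)=\cos(\pi x/2)$ for $|x|\le1$ and $b(x)=0$ otherwise. The \emph{reference valley} has tangent
\[
T(s)=\sum_j b(s-j)\,e_j .
\]
For integer $n$ it is a $(\pi/2,2,0)$-valley in dimension $2n+1$. The formula also defines an infinite version, indexed by $s\in\R$. Now replace the $e_j$ by independent uniform unit vectors of $\R^d$ and normalize $T$. If $d\ge Cn/\rho^2$, the result is a $(3,2,\rho)$-valley with high probability, by the usual bounds on singular values of random matrices~\cite{vershynin}.
\end{example}

\paragraph{Dynamics on the valley floor.} The $k$-th perturbation acts during the time interval $[k-1,k]$, which we call a \emph{step}. Only its tangential part moves the position along the valley:
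\begin{equation}\label{eq:floor}
\dot s_t=\langle T(s_t),\xi_k\rangle\quad(k-1<t<k),\qquad s_0=0 .
\end{equation}
The quantity of interest is the exit time $\tau=\inf\{t:|s_t|=n\}$. Equation~\eqref{eq:floor} is the limit of gradient descent when each perturbation is spread over many iterations.

\begin{proposition}[Slow injection]\label{prop:gd}
Let $\gamma$ be injective, $f(x)=\frac12\dist(x,\gamma([-n,n]))^2$ and $\eta\in(0,1]$. For $1/\varepsilon\in\mathbb N$ let
\[
x_{i+1}=x_i-\eta\nabla f(x_i)+\varepsilon\,\xi_{\lfloor\varepsilon i\rfloor+1},\qquad x_0=\gamma(0).
\]
For every realization of the noise and every $t<\tau$, we have $\max_{\varepsilon i\le t}\|x_i-\gamma(s_{\varepsilon i})\|\to0$ as $\varepsilon\to0$.
\end{proposition}

All the theorems below are statements about~\eqref{eq:floor}. The proofs are in Appendix~\ref{app}.

\section{Analysis}

\subsection{Preliminaries}\label{sec:blocks}

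A \emph{block} is a finite sequence $B=(\epsilon_1Z_{\pi(1)},\dots,\epsilon_LZ_{\pi(L)})$ with deterministic signs $\epsilon_i$ and deterministic indices $\pi(i)$, which may repeat. Its length is $|B|=L$. Running~\eqref{eq:floor} through a block gives an increasing map from initial to final positions. The \emph{inverse block} $B^{-1}$ lists the same vectors in reverse order and with opposite signs. It produces the inverse map on every valley, so a noise can undo its own effect without knowing the valley. We call $B$ \emph{admissible} if $B^{-1}$ has the same law as $B$ and the last index $\pi(L)$ occurs only once.

Fix integers $m$ and $N$. Given an admissible block $B$, let $G$ consist of $N$ independent copies of $B$, and let $H$ consist of $mN$ further independent copies. Listing blocks in the order in which they are applied, put
\begin{equation}\label{eq:word}
S=(G,\,H,\,G,\,H^{-1}),\qquad B'=(B^{(1)},\,S,\,\tilde S^{-1},\,B^{(2)}).
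\end{equation}
The two occurrences of $G$ in $S$ use the same vectors. The block $\tilde S$ is an independent copy of $S$, and $B^{(1)},B^{(2)}$ are fresh copies of $B$. Then $B'$ is admissible, and
\[
|B'|=\Lambda|B|,\qquad \Lambda=4(m+1)N+2 .
\]
Our noise is obtained by iterating $B\mapsto B'$, starting from a single Gaussian vector.

\subsection{Upper bound}

\begin{mybox}
\begin{theorem}[Long memory beats diffusion]\label{th:upper}
There is an absolute constant $c>0$ with the following property. For all $\kappa,\ell\ge1$ there are $\rho>0$, $C<\infty$, signs $\epsilon_k$ and indices $\pi(k)$, depending only on $\kappa$ and $\ell$, such that the Gaussian noise $\xi_k=\epsilon_kZ_{\pi(k)}$ satisfies
\[
\E[\tau]\le C\,n^{2-c}
\]
for every $n\ge1$, every $d$ and every $(\kappa,\ell,\rho)$-valley $\gamma:[-n,n]\to\R^d$.
\end{theorem}
\end{mybox}

\begin{remark}[Origin of the gain]
Here is the intuition behind~\eqref{eq:word}. The long block $H$ collapses long intervals almost to points. A small displacement inserted between $H$ and $H^{-1}$ is therefore amplified: its sign decides at which end of the collapsed interval the trajectory finishes. Sometimes $H$ brings the trajectory back near its starting point. The replayed block $G$ then tends to push it in the same direction as the first time, and the large final jump tends to follow that direction. This outweighs a competing effect on the size of the jump (Lemma~\ref{lem:gain}). The variance per step grows by a fixed factor larger than one at each level of the construction, which gives a power of $n$.
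\end{remark}

\subsection{Lower bounds}

\begin{mybox}
\begin{theorem}[Finite memory is at most diffusive]\label{th:memory}
For every $M$ there is $C_M$ such that, on the infinite reference valley, every noise of the form~\eqref{eq:ma} satisfies
\[
\E\Big[\sup_{t\le L}s_t^2\Big]\le C_ML\qquad(L\ge1).
\]
In particular, $\P(\tau\le L)\le C_ML/n^2$ on the reference valley of length $2n$.
\end{theorem}
\end{mybox}

We say that a noise has \emph{symmetric i.i.d.\ coordinates} if the sequences $(\langle e_j,\xi_k\rangle)_{k\ge1}$ are independent over $j$ and have a common law that is invariant under a global change of sign. The dependence in $k$ is arbitrary. This covers fPGD, the noises~\eqref{eq:ma} and the noise of Theorem~\ref{th:upper}.

\begin{mybox}
\begin{theorem}[No noise is ballistic]\label{th:lower}
There is an absolute constant $c_1>0$ such that the following holds for all integers $n\ge21$.
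\begin{enumerate}
\item[(a)] On the reference valley, every noise with symmetric i.i.d.\ coordinates satisfies $\P(\tau\le c_1n^{1.02})\le0.02$.
\item[(b)] For every noise in $\R^d$ with $d\ge1000n^2$, some isometric copy of the reference valley satisfies $\P(\tau\le c_1n^{1.02})\le0.03$.
\end{enumerate}
\end{theorem}
\end{mybox}

In terms of the exploration measure of~\cite{lucchi}, the three theorems read as follows.

\begin{corollary}[Exploration ability]\label{cor}
On the infinite reference valley, let $\mathcal E(L)=\E[\sup_{t\le L}|s_t|]$. Then $\mathcal E(L)=O(L^{1/2})$ for every noise of the form~\eqref{eq:ma}. There are a Gaussian noise and a constant $c'>0$ with $\mathcal E(L)=\Omega(L^{1/2+c'})$. Every noise with symmetric i.i.d.\ coordinates has $\mathcal E(L)=O(L^{0.99})$.
\end{corollary}

\begin{remark}[Scope]
The constant $c$ comes from a compactness argument, and we expect it to be very small. The construction uses the exact invertibility of~\eqref{eq:floor}. It therefore transfers to gradient descent when $\varepsilon\to0$ before $n\to\infty$, and we claim no speed-up at a fixed $\varepsilon$. Condition~\eqref{eq:angle} requires the dimension to grow at least linearly with $n$. For fractional noise with Hurst parameter other than $1/2$, we obtain only the bound of Theorem~\ref{th:lower}.
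\end{remark}

\section{Conclusion}

On the floor of a curved high-dimensional valley, temporal correlation alone changes the exponent of exploration. Gaussian noise of finite memory is diffusive at best in the worst case, suitable long memory is polynomially faster, and no noise fixed in advance is ballistic on all such valleys. The correlation that helps here combines both signs: one stretch of noise is replayed while an interleaved stretch is undone. The optimal exponent remains unknown. It is also open whether a stationary Gaussian noise can beat diffusion on the reference valley, and whether condition~\eqref{eq:angle} can be dropped from Theorem~\ref{th:upper}.

\appendix

\section{Analysis}\label{app}

\subsection{Preliminaries}

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. A \emph{coalescing pair} consists of two standard Brownian motions that are independent until they meet and equal afterwards. Besides standard martingale and Gaussian inequalities, we use three classical facts.

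\begin{enumerate}
\item[(F1)] \emph{Maximal correlation}~\cite{kr}. Let $E_1,E_2$ be linear spaces of jointly Gaussian centered variables with $|\E UV|\le\rho\|U\|_2\|V\|_2$ for $U\in E_1$, $V\in E_2$. Then $|\mathrm{Cov}(X,Y)|\le\rho\|X\|_2\|Y\|_2$ for all $X\in L^2(\sigma(E_1))$ and $Y\in L^2(\sigma(E_2))$.
\item[(F2)] \emph{Choquet--Deny}~\cite{choquetdeny}. If $\nu$ is an atomless probability measure on $\R$, every bounded continuous $u$ with $u=u*\nu$ is constant.
\item[(F3)] \emph{Karlin--McGregor}~\cite{km}. At time $1$, a coalescing pair started from $0<\zeta$ has density $\varphi(w)\varphi(v-\zeta)-\varphi(v)\varphi(w-\zeta)$ on $\{w<v\}$.
\end{enumerate}

For a stretch of noise, let $R(x)$ be the largest distance from $x$ reached during the stretch by the trajectory started at $x$. The distance may be measured in any increasing coordinate. For a concatenation of $q$ stretches with arbitrary dependence,
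\begin{equation}\label{eq:concat}
\sup_x\P(R(x)>qr)\le2\sum_{i=1}^q\sup_x\P(R_i(x)>r).
\end{equation}
Indeed, trajectories preserve their order. So $R(x)\le qr$ whenever $R_i(x\pm(i-1)r)\le r$ for all $i$.

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Near an embedded $C^{1,1}$ arc, the nearest point $\Pi(x)$ is unique and $\nabla f(x)=x-\Pi(x)$. The point $y_i=x_i-\eta\nabla f(x_i)$ has the same nearest point $\gamma(r_i)$ as $x_i$, at $1-\eta$ times the distance. Hence $x_i$ and $y_i$ stay within $O(\varepsilon)$ of the arc. Since $\gamma$ is bi-Lipschitz, $r_{i+1}-r_i=O(\varepsilon)$. Away from the endpoints,
\[
\langle y_i-\gamma(r_i),T(r_i)\rangle=0,\qquad\langle y_i+\varepsilon\xi-\gamma(r_{i+1}),T(r_{i+1})\rangle=0,
\]
where $\xi$ is the current perturbation. Subtracting gives $r_{i+1}-r_i=\varepsilon\langle T(r_i),\xi\rangle+O(\varepsilon^2)$. This is a consistent Euler scheme for~\eqref{eq:floor}, and Gr\"onwall's lemma concludes.
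\end{proof}

\subsection{Upper bound}

\subsubsection{A coordinate in which the motion is a martingale}

We first extend $T$ to $\R$. Take mutually orthogonal copies of $\R^d\oplus\R$ indexed by $j\in\Z$. Let $T^{(j)}$ be the copy of $T$ in the $j$-th $\R^d$, and let $o_j$ be the unit vector of the $j$-th $\R$. Let $P=2n+\pi$ and $T(s+jP)=T^{(j)}(s)$ for $|s|\le n$. In between, let $T$ follow two quarter circles at unit speed, from $T^{(j)}(n)$ to $o_j$ and from $o_j$ to $T^{(j+1)}(-n)$.

The extension is $\kappa$-Lipschitz. It satisfies~\eqref{eq:angle} with $\ell+\pi$ in place of $\ell$, as one checks in each orthogonal summand. We rename $\ell+\pi$ as $\ell$. The vectors $Z_i$ receive independent standard coordinates in all summands, and only finitely many coordinates matter on a compact interval. The field $u(s)=\langle T(s),Z\rangle$ is then $P$-periodic in law, and the trajectory is unchanged up to time $\tau$.

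Since $\E(u(s)-u(s'))^2\le\kappa^2|s-s'|^2$, Dudley's inequality~\cite{vershynin} shows that the supremum of $|u|$ on a unit interval is sub-Gaussian, with a constant depending only on $\kappa$. For a single step this gives
\begin{equation}\label{eq:onestep}
\P(R(x)>r)\le\P\Big(\sup_{|s-x|\le r}|u(s)|\ge r\Big)\le C_\kappa e^{-r}.
\end{equation}
So the map $F$ of any block is a homeomorphism of $\R$, and $R$ has exponential tails by~\eqref{eq:concat}. We write $F^k$ for a composition of $k$ \emph{independent} copies of $F$.

\begin{lemma}[Charts, after~\cite{dknp}]\label{lem:chart}
Every admissible block has a \emph{chart}, that is, an increasing homeomorphism $\psi$ of $\R$ such that the following holds in the coordinate $x=\psi(s)$. Let $p_k(x,y)=\P(F^k(x)>y)$ and $v_k(x)=\E(F^k(x)-x)^2$. For all $k\ge1$, $z\in\R$ and $a<b$:
\begin{enumerate}
\item[(a)] $\E F(x)=x$ for all $x$, and Lebesgue measure is invariant for the Markov kernel of $F$;
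\item[(b)] $4\iint_{x<z<y}p_k(x,y)\,dx\,dy=k$;
\item[(c)] $(b-a)^2\,p_1(a,b)\le1$;
\item[(d)] $\big|\int_a^bv_k(x)\,dx-k(b-a)\big|\le8\int_0^\infty r^2\sup_xp_k(x,x+r)\,dr$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel of $F$ induces a Feller chain on $\R/P\Z$. An invariant probability of this chain lifts to a $P$-periodic invariant measure $\mu$ on $\R$.

The measure $\mu$ has no atoms, because the last step uses a fresh vector and one step has an atomless law. To see the latter, note that a step leads from $s$ to $s'>s$ only if $\int_s^{s'}dr/u(r)=1$. This holds for at most one point on each ray of the finite-dimensional Gaussian vector involved. The case $s'<s$ is the same, and $s'=s$ requires $u(s)=0$.

The measure $\mu$ also has full support. Set all vectors of the block to zero except the last, and let the last be a small multiple of $T(s)$. This shows that the support of the law of $F(s)$ contains a neighborhood of $s$. Hence the support of $\mu$ is both open and closed.

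Let $\psi$ be a primitive of $\mu$, and work in the coordinate $\psi$. Lebesgue measure is invariant, so $\E[F^{-1}(b)-F^{-1}(a)]=b-a$. Since $F^{-1}$ has the law of $F$, the drift $\E F(x)-x$ is a constant. The same symmetry gives $p_k(x,y)=\P(F^k(y)<x)$. Let $I_k(z)=\iint_{x<z<y}p_k$. Then
\[
I_k(b)-I_k(a)=\int_a^b\Big(\int_z^\infty p_k(z,y)\,dy-\int_{-\infty}^zp_k(x,z)\,dx\Big)dz=\int_a^b\big(\E F^k(z)-z\big)\,dz .
\]
As $I_1$ is periodic, the drift is zero. This proves (a) and shows that each $I_k$ is constant. We scale $\mu$ so that $4I_1=1$.

Both $\int_a^bv_k$ and $4I_k\cdot(b-a)$ are integrals of $p_k$ over $\{x<y\}$, with the respective weights
\[
2(y-x)\big(1_{[a,b]}(x)+1_{[a,b]}(y)\big)\qquad\text{and}\qquad4\,\big|[x,y]\cap[a,b]\big| .
\]
These weights lie in $[0,4(y-x)]$, and they agree unless $[x,y]$ contains $a$ or $b$. This proves (d) with $4I_k$ in place of $k$. In particular $4I_k$ is the mean of the periodic function $v_k$. By (a) and the orthogonality of martingale increments, this mean is $k$ times the mean of $v_1$. This gives (b) and (d). For (c), take $z=(a+b)/2$ in (b) and use $p_1(x,y)\ge p_1(a,b)$ for $a<x<y<b$.
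\end{proof}

We call an admissible block \emph{$K$-regular} on a given valley if, in its chart,
\[
\P(R(x)>r)\le2e^{-r/K}\quad\text{for all }x,r,\qquad\text{and}\qquad\psi(s+\ell)-\psi(s)\le K\quad\text{for all }s .
\]

\begin{lemma}[Base case]\label{lem:base}
The one-step block $B_0=(Z)$ is $K_0$-regular for some $K_0$ depending only on $\kappa$ and $\ell$.
\end{lemma}

\begin{proof}
On $[a,a+1/\kappa]$ write $u(s)=\langle T(s),T(a)\rangle u(a)+u^\perp(s)$, where $u^\perp$ is independent of $u(a)$. The coefficient of $u(a)$ is at least $1/2$. By Dudley's inequality, $\sup|u^\perp|\le C$ with probability at least $1/2$. So with probability bounded below we have $u\ge2$ on the whole interval, and then $F(a)>a+1/\kappa$. Lemma~\ref{lem:chart}(c) gives $\psi(a+1/\kappa)-\psi(a)\le C'$ for all $a$. Together with~\eqref{eq:onestep}, this proves both conditions.
\end{proof}

\subsubsection{Scaling limit of independent blocks}

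\begin{lemma}\label{lem:limit}
Fix $K$. Take any sequence of valleys and $K$-regular blocks, with arbitrary origins in their charts, and let $N\to\infty$ along the sequence. Put $X_t^x=N^{-1/2}F^{\lfloor tN\rfloor}(\sqrt Nx)$.
\begin{enumerate}
\item[(a)] $X^x$ converges in law to a standard Brownian motion started at $x$.
\item[(b)] If also $\rho\to0$, then $(X^x,X^y)$ converges in law to a coalescing pair.
\item[(c)] For $N\ge N_0(K)$, a concatenation of $N$ independent copies of a $K$-regular block satisfies $\P(R(x)>2r\sqrt N)\le5e^{-r}$ for all $x$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $X^x$ is a martingale, and Burkholder's inequality gives $\E|X_t^x-X_{t'}^x|^4\le C_K(|t-t'|+1/N)^2$. So its laws are tight, with continuous limits. By monotonicity, $\E|X_t^y-X_t^x|=|y-x|$, so the transition operators do not increase Lipschitz constants. By the Arzel\`a--Ascoli theorem they converge along a subsequence, locally uniformly on bounded Lipschitz functions, to a Markov semigroup $(Q_t)$.

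The law $Q_t(x,\cdot)$ has mean $x$, variance $w_t(x)\le C_Kt$, and third absolute central moment at most $C_Kt^{3/2}$. By Lemma~\ref{lem:chart}(a) and Fatou's lemma, $Q_t$ maps bounded densities to bounded densities. The fourth moment bound gives $p_k(x,x+r)\le\min(1,C_Kk^2r^{-4})$, so Lemma~\ref{lem:chart}(d) yields
\[
\int_a^bw_t(x)\,dx=t(b-a)+O_K(t^{3/2}).
\]
Therefore $w_t/t\to1$ weakly-$*$ in $L^\infty(\R)$ as $t\downarrow0$.

Start from a bounded probability density $f_0$. Let $f_t$ be the density at time $t$, and let $\hat f_t(q)=\int e^{iqx}f_t(x)\,dx$. Taylor's formula gives, as $\delta\downarrow0$,
\[
\frac{\hat f_{t+\delta}(q)-\hat f_t(q)}{\delta}=-\frac{q^2}2\int e^{iqx}f_t(x)\frac{w_\delta(x)}{\delta}\,dx+O(\sqrt\delta)\ \longrightarrow\ -\frac{q^2}2\hat f_t(q).
\]
Since $\hat f_t(q)$ is continuous in $t$, it equals $e^{-q^2t/2}\hat f_0(q)$. Letting $f_0$ tend to a point mass shows that $(Q_t)$ is the heat semigroup. The Markov property and tightness give (a).

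(b) Let $c(x,y)=\E[(F(x)-x)(F(y)-y)]$, and suppose that $D=y-x>3K$. The variable $(F(x)-x)1_{\{R(x)<D/3\}}$ is determined by the fields $\langle T(\cdot),Z_i\rangle$ to the left of $x+D/3$. The corresponding variable at $y$ is determined by the fields to the right of $y-D/3$. By regularity, these two half-lines are at arclength distance at least $\ell$. The bound~\eqref{eq:angle} is preserved under orthogonal sums over $i$, so (F1) applies. The truncation errors are exponentially small in $D$, and hence
\begin{equation}\label{eq:cov}
|c(x,y)|\le C_K\big(\rho+e^{-D/C_K}\big).
\end{equation}

Now fix starting points $x<y$. The predictable covariation $A$ of $X^x$ and $X^y$ is a sum of terms $c(\cdot,\cdot)/N$ with $|c|\le C_K$. So $(X^x,X^y,A)$ is tight. Let $(X,Y,A)$ be a limit point. By uniform integrability, $X$, $Y$ and $XY-A$ are martingales in the joint filtration, and $X,Y$ are Brownian motions by (a). By~\eqref{eq:cov}, $A$ is constant on every interval on which $Y>X$. By L\'evy's characterization, $X$ and $Y$ are independent until they meet. The nonnegative martingale $Y-X$ stays at zero afterwards.

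(c) We may assume $r\ge1$. The probability that the trajectory moves by more than $r\sqrt N$ within one of the $N$ copies is at most $2Ne^{-r\sqrt N/K}$, which is at most $e^{-r}$ for large $N$. It remains to show that $\P(\max_{t\le1}|X_t-X_0|>r)\le4e^{-r}$. Bernstein's inequality for martingales bounds this probability by
\[
2\exp\big(-c_0\min(r^2/K^2,\ r\sqrt N/K)\big),
\]
which suffices for $r\ge r_0(K)$ and large $N$. For $r\le r_0(K)$, part (a) gives the bound $2e^{-r^2/2}+o(1)\le4e^{-r}$. The $o(1)$ is uniform over valleys, blocks and starting points, because (a) holds along every sequence.
\end{proof}

\subsubsection{The gain for coalescing Brownian motions}

A \emph{coalescing map of duration $t$} is a random nondecreasing right-continuous function $g$ such that, for all $a<b$, $(g(a),g(b))$ has the law at time $t$ of a coalescing pair started from $(a,b)$. Since $\E[g(b)-g(a)]=b-a$, such a map is almost surely continuous at any given point.

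\begin{lemma}\label{lem:gain}
Let $g,h$ be independent coalescing maps of durations $\theta^2$ and $1$. Put
\[
Y=g(h(g(0))),\qquad W=\sup\{z:h(z)<Y\}.
\]
Then $\P(h(z)=Y)=0$ for every $z$. The law of $W$ is atomless, symmetric and determined by $\theta$. There is a constant $\lambda_0>0$ such that, as $\theta\to0$,
\[
\E W^2=2+2\theta^2+\lambda_0\theta^2+O(\theta^3).
\]
\end{lemma}

Four independent maps of the same durations would give $2+2\theta^2$, so $\lambda_0\theta^2$ is the gain.

\begin{proof}
Condition on $g$, and put $x=g(0)$ and $u_a=g(a)-a$. Almost surely, $u_a\ne0$ for almost every $a$. Off the diagonal, $(h(x),h(z))$ has a density, so it avoids the graph of $g$. On the diagonal, $h(z)=Y$ would require $u_{h(x)}=0$, and $h(x)$ has a density. Hence $\P(h(z)=Y)=0$. Since $h$ is almost surely continuous at $z$, also $\P(W=z)=0$.

\emph{An exact formula.} Let $\zeta>0$ and $b>w$. Integrating (F3) over $v\ge b$ and subtracting from $\varphi(w)$ gives
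\begin{equation}\label{eq:joint}
\P\big(h(x)-x\in dw,\ h(x+\zeta)-x<b\big)=\big[\varphi(w)\Phi(b-\zeta)+\varphi(w-\zeta)\bar\Phi(b)\big]\,dw .
\end{equation}
For $b\le w$ the left side is zero. We have $W>x+\zeta$ exactly when $h(x+\zeta)-x<b$ with $b=w+u_{x+w}$. The event $W<x-\zeta$ is described by reflection. After the substitution $a=x+w$, these formulas involve $g$ only through the pairs $(g(0),g(a))$. So the law of $W$ is determined by $\theta$ and is symmetric.

Let $\Psi_1(b)=\int_{-\infty}^b\Phi=b\Phi(b)+\varphi(b)$ and $\Psi_2(b)=2\int_{-\infty}^b\Psi_1$. Integrating the bracket in~\eqref{eq:joint} over $\zeta>0$, against $d\zeta$ and against $2\zeta\,d\zeta$, gives respectively
\[
A_1(w,b)=\varphi(w)\Psi_1(b)+\Phi(w)\bar\Phi(b),\qquad A_2(w,b)=\varphi(w)\Psi_2(b)+2\Psi_1(w)\bar\Phi(b).
\]
With $\epsilon=\sign u$, define
\[
\Xi(x,w,u)=2x\epsilon\,A_1(\epsilon w,\epsilon w+|u|)+A_2(\epsilon w,\epsilon w+|u|).
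\]
This function has Gaussian decay in $w$ and polynomial growth in $x$ and $u$, which justifies Fubini's theorem below. Expanding $W^2=x^2+2x(W-x)+(W-x)^2$, we get
\begin{equation}\label{eq:second}
\E W^2=\theta^2+\int_\R\E\,\Xi(x,a-x,u_a)\,da .
\end{equation}

\emph{The independent case.} Replace $u_a$ in the integral by a variable $u'\sim\mathcal N(0,\theta^2)$ independent of $x$, and return to the variable $w=a-x$. The term with $A_1$ vanishes because $\E x=0$. The difference $h(\zeta)-h(0)$ is a Brownian motion of variance $2$ absorbed at zero. So for $u>0$ the reflection principle gives
\begin{align*}
\int_\R A_2(w,w+u)\,dw&=\int_0^\infty2\zeta\,\P(h(\zeta)-h(0)<u)\,d\zeta\\
&=\int_0^\infty2\zeta\Big[\bar\Phi\Big(\frac{\zeta-u}{\sqrt2}\Big)+\bar\Phi\Big(\frac{\zeta+u}{\sqrt2}\Big)\Big]d\zeta=2+u^2 .
\end{align*}
Subtracting this case from~\eqref{eq:second} yields
\begin{equation}\label{eq:diff}
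\E W^2-2-2\theta^2=\int_\R\E\big[\Xi(x,a-x,u_a)-\Xi(x,a-x,u')\big]\,da .
\end{equation}

\emph{Expansion.} Put $a=\theta\alpha$, and take independent Brownian motions on $[0,1]$ started at $0$ and at $\alpha$. Let $X$ and $U'$ be their displacements. Let $U_\alpha$ be the displacement of the second one if it follows the first after they meet. We may take $(x,u_a,u')=\theta(X,U_\alpha,U')$. Note that $U_\alpha=U'$ outside an event of probability $2\bar\Phi(|\alpha|/\sqrt2)$. Direct computation gives
\[
A_1(0,0)=\frac1{2\pi}+\frac14,\qquad\partial_wA_2(0,0)=\frac12,\qquad\partial_bA_2(0,0)=0 .
\]
Hence, for $\theta\le1$ and all real $U$,
\[
\Xi(\theta X,\theta(\alpha-X),\theta U)=A_2(0,0)+\theta\,\sign(U)\Big(\frac X\pi+\frac\alpha2\Big)+O\big(\theta^2(1+|X|+|\alpha|+|U|)^4\big).
\]
In~\eqref{eq:diff} the two remainders cancel unless $U_\alpha\ne U'$. By the Cauchy--Schwarz inequality they contribute $O(\theta^3)$. Moreover $\E\sign U_\alpha=\E\sign U'=\E[X\sign U']=0$. So~\eqref{eq:diff} equals $\lambda_0\theta^2+O(\theta^3)$, where
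\[
\lambda_0=\frac1\pi\int_\R\E[X\sign U_\alpha]\,d\alpha .
\]
Let $U_\alpha(t)$ be the displacement of the second particle at time $t$, and let $t_*$ be the meeting time. The conditional expectation of $\sign U_\alpha$ at time $t$ is $2\Phi(U_\alpha(t)/\sqrt{1-t})-1$. Taking the covariation of this martingale with the first particle gives
\[
\E[X\sign U_\alpha]=\E\int_{t_*\wedge1}^1\frac2{\sqrt{1-t}}\,\varphi\Big(\frac{U_\alpha(t)}{\sqrt{1-t}}\Big)\,dt>0 .
\]
Thus $\lambda_0>0$.
\end{proof}

From now on we fix an integer $m$ so large that, for $\theta^2=1/m$,
\begin{equation}\label{eq:V}
V:=2\,\E W^2>4(1+1/m).
\end{equation}
We also fix $\vartheta$ with $4(1+1/m)/V<\vartheta<1$. All three constants are absolute.

\subsubsection{Renormalization}

\begin{proposition}\label{prop:rg}
There is an absolute constant $K_*$ with the following property. For every $K$ there are $N=N(K)$ and $\rho(K)>0$ such that, if $\rho\le\rho(K)$ and $B$ is $K$-regular with chart $\psi$, then the block $B'$ of~\eqref{eq:word} is $K_*$-regular. Its chart $\psi'$ satisfies
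\begin{equation}\label{eq:contract}
\psi'(t)-\psi'(s)\le\beta\,\big(\psi(t)-\psi(s)\big)+1\quad(s<t),\qquad\text{where }\beta=\sqrt{\vartheta/\Lambda}.
\end{equation}
\end{proposition}

\begin{proof}
We work in the coordinate $x=\psi(s)/\sqrt{mN}$, and denote the maps of $G$, $H$, $S$ by the same letters. Let $F'$ be the map of $B'$. Limits are taken along an arbitrary sequence of valleys, $K$-regular blocks and origins, with $N\to\infty$ and $\rho\to0$. A limit that holds along all such sequences is uniform in these data.

\emph{Step 1: tails.} The block $B'$ consists of ten stretches. Eight have the law of $G$ or $H$, and two have the law of $B$. For large $N$, Lemma~\ref{lem:limit}(c) and~\eqref{eq:concat} give
\begin{equation}\label{eq:tails}
\sup_x\P\big(R_{B'}(x)>20r\big)\le100e^{-r}.
\end{equation}

\emph{Step 2: the displacement.} By Lemma~\ref{lem:limit}(b), after passing to a subsequence and using Skorokhod's representation, $G$ and $H$ converge almost surely at all rationals to independent coalescing maps $g,h$ of durations $1/m$ and $1$. By monotonicity, $G(x_N)\to g(x)$ whenever $x_N\to x$ and $g$ is continuous at $x$. The same holds for $H$.

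Almost surely, $g$ is continuous at $0$ and $h$ is continuous at $g(0)$. Also $g$ is continuous at $h(g(0))$, because this point has a density given $g$. So $G(H(G(0)))\to Y$, and Lemma~\ref{lem:gain} gives, for every $z$,
\[
\P(S(0)>z)=\P\big(G(H(G(0)))>H(z)\big)\longrightarrow\P(Y>h(z))=\P(W>z).
\]
The origin was arbitrary, so $S(x)-x$ converges in law to $W$ uniformly in $x$. Since $\{S^{-1}(y)>x\}=\{S(x)<y\}$, the displacement of $S^{-1}$ converges in the same sense to $-W$. The displacements of $B^{(1)}$ and $B^{(2)}$ tend to zero. The four parts of $B'$ are independent, and hence
\begin{equation}\label{eq:nu}
\P(F'(x)>y)-\nu\big((y-x,\infty)\big)\longrightarrow0\qquad\text{uniformly in }x,y .
\end{equation}
Here $\nu$ is the law of the difference of two independent copies of $W$. It is symmetric and atomless, with variance $V$.

\emph{Step 3: the new chart is almost affine.} Write $\psi'=\chi(x)$. We claim that
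\begin{equation}\label{eq:slope}
\sup_x\big|\chi(x+1)-\chi(x)-V^{-1/2}\big|\longrightarrow0 .
\end{equation}
It suffices to treat $x=0$, with $\chi(0)=0$. Since $V>1$, we have $\nu((1,\infty))>0$. So~\eqref{eq:nu} and Lemma~\ref{lem:chart}(c) bound all unit increments of $\chi$ by an absolute constant. By Helly's theorem, a subsequence of the $\chi$ converges to a nondecreasing function $\chi_\infty$ at its continuity points.

By~\eqref{eq:tails} and~\eqref{eq:nu}, the identity $\chi(x)=\E\chi(F'(x))$ passes to the limit. Thus $\chi_\infty=\chi_\infty*\nu$ almost everywhere. The convolution of $d\chi_\infty$ with any continuous compactly supported function is therefore bounded, continuous and invariant under convolution with $\nu$. It is constant by (F2). So $d\chi_\infty=\lambda\,dx$ for some $\lambda\ge0$, and $\chi(x)\to\lambda x$ locally uniformly. Using~\eqref{eq:tails} and~\eqref{eq:nu} once more, Lemma~\ref{lem:chart}(b) gives
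\[
1=4\iint_{x<0<y}\P(F'(x)>y)\,d\chi(x)\,d\chi(y)\ \longrightarrow\ 4\lambda^2\int_0^\infty r\,\nu((r,\infty))\,dr=\lambda^2V .
\]
This proves~\eqref{eq:slope}.

\emph{Step 4: conclusion.} As $N\to\infty$, we have $\beta^2mN\to\vartheta/(4(1+1/m))$. This limit exceeds $1/V$ by the choice of $\vartheta$. Also $\beta^2mN\le1$. So for $N$ large and $\rho$ small, depending only on $K$, all unit increments of $\chi$ are at most $\beta\sqrt{mN}\le1$. This gives~\eqref{eq:contract}. In the new chart, \eqref{eq:tails} gives $\P(R_{B'}>20r+1)\le100e^{-r}$. For large $N$ we also have $\psi'(s+\ell)-\psi'(s)\le\beta K+1\le2$. Hence $B'$ is $K_*$-regular for an absolute $K_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\rho=\min(\rho(K_0),\rho(K_*))$, with $K_0$ from Lemma~\ref{lem:base}. Define $B_1=B_0'$ using $N(K_0)$, and $B_{k+1}=B_k'$ for $k\ge1$ using $N(K_*)$. These blocks do not depend on the valley. Let $\Lambda$ and $\beta\le1/2$ be the absolute constants associated with $N(K_*)$. By Proposition~\ref{prop:rg}, every $B_k$ with $k\ge1$ is $K_*$-regular, and its chart $\psi_k$ and length satisfy
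\[
\psi_k(n)-\psi_k(-n)\le C_1\beta^kn+2,\qquad|B_k|\le C_1\Lambda^k,
\]
where $C_1$ depends only on $\kappa$ and $\ell$.

By Lemma~\ref{lem:limit}(a) there is an absolute integer $q$ such that every $K_*$-regular block satisfies, in its chart,
\[
\sup_x\P\big(|F^q(x)-x|\le3\big)\le\frac1{2\Lambda}.
\]
The noise consists of independent phases $k=1,2,\dots$, where phase $k$ is made of $q$ independent copies of $B_k$.

Let $k_n\ge1$ be minimal with $C_1\beta^{k_n}n\le1$. For $k\ge k_n$, the valley has length at most $3$ in the chart $\psi_k$. So, conditionally on the past, the trajectory stays inside it throughout phase $k$ with probability at most $1/(2\Lambda)$. Therefore
\[
\E[\tau]\le qC_1\Big(\sum_{k\le k_n}\Lambda^k+\sum_{i\ge1}\Lambda^{k_n+i}(2\Lambda)^{-i}\Big)\le3qC_1\Lambda^{k_n}\le C\,n^{\log\Lambda/\log(1/\beta)} .
\]
The exponent equals $2\log\Lambda/(\log\Lambda+\log(1/\vartheta))$. It is an absolute constant smaller than $2$.
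\end{proof}

\subsection{Lower bounds}

On the reference valley, the velocity in step $k$ is $\sum_jb(s-j)\xi_k^j$, where $\xi_k^j=\langle e_j,\xi_k\rangle$. Assume that the noise has symmetric i.i.d.\ coordinates. The law of the flow is then invariant under integer translations and under $s\mapsto-s$. In step $k$, a trajectory can pass the integer $j$ from left to right only if $\xi_k^j>0$. These events are independent over $j$ and have probability at most $1/2$. So a single step satisfies
\begin{equation}\label{eq:refstep}
\P(R(x)>r)\le4\cdot2^{-r},
\end{equation}
whatever its amplitude.

\subsubsection{Finite memory}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
We may assume $M\ge1$ and $L=JM$ with $J$ an integer. Constants depend only on $M$. Divide time into periods of $M$ steps. Let $Y_i=(Z_k)_{(i-1)M<k\le iM}$ and $\cF_i=\sigma(Y_0,\dots,Y_i)$. The flow in period $i$, with final map $f_i$, depends only on $(Y_{i-1},Y_i)$. Let $X_i=s_{iM}$. By~\eqref{eq:refstep} and~\eqref{eq:concat}, the excursion $R_i(x)$ in period $i$ has exponential tails, uniformly in $i$ and $x$.

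\emph{Excursions of the trajectory.} Let $E_i=R_i(X_{i-1})$. The point $X_{i-1}$ is independent of the flow in period $i+1$. If $E_i\le2r$ and $E_{i+1}>r$, then by monotonicity some integer $j$ within $2r+1$ of $X_{i-1}$ has $R_{i+1}(j)>r-1$. Hence
\[
\P(E_{i+1}>r)\le\P(E_i>2r)+C(1+r)e^{-r/C}.
\]
Iterating down to $i=1$ shows that the $E_i$ also have uniform exponential tails.

\emph{A bounded corrector.} Let $U_i(x)=\E[f_J\circ\dots\circ f_{i+1}(x)\mid\cF_i]$, so that $U_J(x)=x$. The function $U_i$ is nondecreasing and depends only on $Y_i$. By reflection, $\E U_i(j)=j$ for integers $j$. The gaps $D_i(j)=U_i(j+1)-U_i(j)$ are thus nonnegative with mean one. Their $L^2$ norm $d_i$ does not depend on $j$.

Let $x$ be $\cF_i$-measurable, and put $j=\lfloor x\rfloor$ and $y=f_{i+1}(x)$. By monotonicity,
\[
|U_{i+1}(y)-U_{i+1}(j)|\le\sum_{k\in\Z}D_{i+1}(j+k)\,1_{\{|y-x|\ge|k|-1\}} .
\]
Take conditional expectations given $\cF_i$, recalling that $U_{i+1}$ is independent of $\cF_i$. Bound the terms with $|k|\le r$ by the mean of the gap, and the others by the Cauchy--Schwarz inequality. This gives
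\begin{equation}\label{eq:corr}
\|U_i(x)-\lfloor x\rfloor\|_2\le2r+1+d_{i+1}\sum_{|k|>r}\P\big(|y-x|\ge|k|-1\big)^{1/2}.
\end{equation}
Choose an integer $r=r(M)$ such that the sum is at most $1/4$ for $x=0$, $x=1$ and $x=X_i$, for all $i$. The first two choices give $d_i\le4r+3+d_{i+1}/2$. Since $d_J=1$, we get $d_i\le8r+6$ for all $i$. The third choice then gives $\|U_i(X_i)-X_i\|_2\le C$.

\emph{Conclusion.} The martingale $U_i(X_i)=\E[X_J\mid\cF_i]$ has its initial value and its increments bounded in $L^2$. Doob's inequality gives $\E\max_iU_i(X_i)^2\le CJ$. Bounding maxima by sums gives $\E\max_i|U_i(X_i)-X_i|^2\le CJ$ and $\E\max_iE_i^2\le CJ$. These three bounds prove the theorem.
\end{proof}

\subsubsection{Arbitrary memory}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) A \emph{right crossing} of $[a,b]$ is a piece of any trajectory that goes from $a$ to $b$ and lies in $(a,b)$ in between. Left crossings are defined in the same way. For integers $a<b$, the crossings depend only on the coordinates $\xi^a,\dots,\xi^b$. For an integer $A$ let
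\[
q(A,L)=\sup_{t\ge0}\P\big([0,A]\text{ has a right crossing within the time window }[t,t+L]\big).
\]
By reflection, left and right crossings have the same probability in each window.

\emph{Initial bound.} A window of length one overlaps at most two steps. A right crossing of $[0,20]$ must cross $[0,10]$ in the first of them or $[10,20]$ in the second. Hence $q(20,1)\le2\cdot2^{-9}<0.01$.

\emph{Opposite crossings exclude each other.} A right and a left crossing of the same interval cannot overlap in time, since the two trajectories would exchange their order. If both occur in a window of length $1.8L$, one of them therefore lasts at most $0.9L$. It then lies in one of nine windows of length $L$ whose starting times are spaced by $L/10$. So both occur with probability at most $18q(A,L)$. As the two directions are equally likely,
\begin{equation}\label{eq:half}
q(A,1.8L)\le\tfrac12+9\,q(A,L).
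\end{equation}

\emph{Recursion.} Suppose that $q(A,L)\le0.01$, and let $A'+1=600(A+1)$. The interval $[0,A']$ contains $600$ intervals of length $A$ that use disjoint sets of coordinates. Fix $t_0$. Let $t_i$ be the infimum of the completion times of the right crossings of the $i$-th interval that start at or after $t_{i-1}$. A right crossing of $[0,A']$ within $[t_0,t_0+720L]$ forces $t_{600}\le t_0+720L$.

Condition on the coordinates of the first $i-1$ intervals. If $t_{i-1}$ is finite, then $t_i-t_{i-1}<L$ has probability at most $0.01$, and $t_i-t_{i-1}<1.8L$ has probability at most $0.59$ by~\eqref{eq:half}. So $(t_{600}-t_0)/L$ stochastically dominates a sum of $600$ independent variables that take the values $0$, $1$ and $1.8$ with probabilities $0.01$, $0.58$ and $0.41$. Their mean is $1.318$, and Hoeffding's inequality gives
\[
q(A',720L)\le\exp\big(-2\cdot600\cdot0.118^2/1.8^2\big)<0.01 .
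\]
By induction,
\begin{equation}\label{eq:cross}
q\big(21\cdot600^k-1,\ 720^k\big)\le0.01\qquad(k\ge0).
\end{equation}
Take $k$ maximal with $21\cdot600^k\le n$. An exit requires a crossing of this length to the right or to the left of the origin, so $\P(\tau\le720^k)\le0.02$. Since $\log720/\log600>1.02$, we have $720^k\ge(n/12600)^{1.02}$. This proves (a).

(b) Draw $e_{-n},\dots,e_n$ independently and uniformly among the $2d$ signed coordinate vectors, independently of the noise. Given the noise, the sequences $(\langle e_j,\xi_k\rangle)_k$ are symmetric and i.i.d. So the proof of (a) applies to the velocity field $\sum_jb(s-j)\langle e_j,\xi_k\rangle$. The $e_j$ are orthonormal with probability at least $1-n(2n+1)/d\ge0.997$. Conditionally on this event, $\P(\tau\le c_1n^{1.02})\le0.02/0.997<0.03$. The same bound therefore holds for some fixed orthonormal choice.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
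The first claim follows from Theorem~\ref{th:memory}. For the second, apply Theorem~\ref{th:upper} with $n=(L/2C)^{1/(2-c)}$. Markov's inequality gives $\P(\tau\le L)\ge1/2$, so $\mathcal E(L)\ge n/2$ for large $L$. For the third, take $k$ minimal with $720^k\ge L$, and let $D=21\cdot600^k=O(L^{0.99})$. Reaching distance $jD$ by time $L$ requires $j$ independent crossings in one of the two directions. By~\eqref{eq:cross} this has probability at most $2\cdot0.01^j$. Hence $\mathcal E(L)\le2D$.
\end{proof}

\end{document}
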